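# Efficiently Testing Sparse Polynomials over Every Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sparsity of polynomials can be tested efficiently over every finite field $\mathbb F$, with a number of queries that does not depend on the field. Given black-box access to $f:\mathbb F^n\to\mathbb F$, our algorithm distinguishes $s$-sparse polynomials from functions $\epsilon$-far from all of them. It makes $O(s^3)+\tilde O(s^2/\epsilon)$ queries and takes time $n\cdot\mathrm{poly}(s,1/\epsilon,\log|\mathbb F|)$. Diakonikolas, Lee, Matulef, Servedio and Wan [DLMSW08] gave a polynomial-time tester for $GF(2)$ and asked for one over general fields with cost polynomial in $|\mathbb F|$. Our tester also strengthens their theorem over $GF(2)$: it has one-sided error, and it works under every product distribution at a cost independent of the biases.

Earlier testers for this class approximate $f$ by a junta. We instead learn an algebra of commuting matrices from a table of values of $f$. The main ingredient of the analysis is a theorem showing that a nearly multiplicative map $\mathbb F^n\to\mathbb F^r$ is close to a tuple of monomials.

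## 1 Introduction

**Background and motivation.** Let $\mathbb F$ be a field with $q$ elements. Each function $f:\mathbb F^n\to\mathbb F$ is computed by exactly one polynomial with individual degrees below $q$. We call $f$ *$s$-sparse* if this polynomial has at most $s$ monomials. A tester queries $f$ and must distinguish $s$-sparse functions from those that are $\epsilon$-far from every $s$-sparse function. Nothing is promised about the degree.

Diakonikolas et al. [DLM+07] showed by "implicit learning" that $\tilde O((sq)^4/\epsilon^2)$ queries suffice, with a running time exponential in $sq$. For $q=2$, the main theorem of [DLMSW08] gives $\mathrm{poly}(s,1/\epsilon)$ queries and time $n\cdot\mathrm{poly}(s,1/\epsilon)$.

The query complexity for $q=2$ has since been reduced several times. Chakraborty, García-Soriano and Matsliah [CGM11] obtained $\tilde O(s/\epsilon^2)$ queries in exponential time. In polynomial time, Bshouty obtained $\tilde O(s^2/\epsilon)$ queries [Bsh20], and then $\tilde O(s/\epsilon)$ for $\epsilon<s^{-3.404}$ [Bsh22]. Bshouty and Haddad [BH26] reached $O(1/\epsilon)$ for $\epsilon<s^{-8.422}$. All of these results are stated for the uniform distribution and with two-sided error.

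For general fields, [DLMSW08, Section 5] asked for a tester whose query and time complexities are polynomial in $s$, $1/\epsilon$ and $q$. To our knowledge this question has remained open. The sparsity tests of [GJR10] over large fields and of [ABGS26] over the reals concern polynomials of bounded degree.

**Our result: a tester whose query complexity is independent of the field.** For $p\in(0,1)^n$, let $\mu_p$ be the product distribution on $\mathbb F^n$ in which $x_i$ is zero with probability $1-p_i$ and otherwise uniform in $\mathbb F^*$. Taking every $p_i=1-1/q$ gives the uniform distribution. For $q=2$ we get all product distributions, once constant coordinates are substituted away. Functions are $\epsilon$-far under $\mu_p$ if they disagree with probability greater than $\epsilon$.

**Theorem 1.** *There is an algorithm that is given a finite field $\mathbb F$, parameters $s\ge1$, $\epsilon\in(0,1)$ and $p\in(0,1)^n$, and black-box access to $f:\mathbb F^n\to\mathbb F$, and that behaves as follows.*

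1. *It makes $O\big(s^3+\frac{s^2}{\epsilon}\log\frac{2s}{\epsilon}\big)$ queries and runs in time $n\cdot\mathrm{poly}(s,1/\epsilon,\log q)$.*
2. *If $f$ is $s$-sparse, it always accepts.*
3. *If $f$ is $\epsilon$-far under $\mu_p$ from every $s$-sparse polynomial, it rejects with probability at least $2/3$.*

In the time bound, tossing a coin of prescribed bias or drawing a uniform element of $\mathbb F^*$ counts as one step.

This answers the question of [DLMSW08] in a stronger form than was asked: the field size disappears from the query bound and enters the time only polylogarithmically. Over $GF(2)$, the new features are one-sided error and arbitrary product distributions. By contrast, distribution-free testing of even a single monomial needs $\tilde\Omega(n^{1/3})$ queries [CX16].

We do not reduce the query count for two-sided testing over $GF(2)$ under the uniform distribution. There our bound matches [Bsh20] when $\epsilon\le1/s$, and is weaker than [Bsh22, BH26] in their ranges. However, a bound of the form $\psi(s)+O(1/\epsilon)$, as in [BH26], is impossible in either of our new settings.

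**Theorem 2.** *Let $\epsilon\le1/(10^4s)$. For suitable $n$, testing $s$-sparsity requires $\Omega\big(\sqrt s/(\epsilon\log 2s)\big)$ queries, even adaptively and with two-sided error,*

- *over $GF(2)$ under a certain product distribution, and*
- *over every finite field with $q\ge1/\epsilon$ under the uniform distribution.*

**Techniques.** Implicit learning begins by approximating $f$ with a function of few variables. That step forces a dependence on $q$. For example, the single monomial $x_1^{q-1}\cdots x_q^{q-1}$ is $\Omega(1)$-far from every function of $q/2$ variables. Long conjunctions cause the same difficulty over $GF(2)$ under a strongly biased distribution.

We use a different property of monomials: they are multiplicative under the coordinatewise product on $\mathbb F^n$. Hence the matrix $(f(xy))_{x,y}$ has rank at most $s$ whenever $f$ is $s$-sparse. Rank arguments of this kind underlie sparse interpolation [BT88, DG91], the learner of Schapire and Sellie [SS96], and the test of [GJR10].

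**Current approach.** The tester grows an invertible submatrix of $(f(xy))$ and rejects if its size exceeds $s$. From a submatrix of size $r$ it builds a map $\Phi:\mathbb F^n\to\mathbb F^r$ whose coordinates are meant to be the monomials of $f$. It then checks on random points that $\Phi$ is multiplicative and that $f$ is a fixed linear combination of its coordinates. Any failed check lets it enlarge the submatrix. It never identifies a relevant variable or an exponent.

Growing a table from counterexamples is the method of Angluin [Ang87] and of multiplicity automata learning [BBBKV00]. Extracting characters from commuting multiplication matrices is standard in multivariate Prony methods and flat extension theorems; see [LM09]. We adapt both ideas.

The main difficulty is to prove that a nearly multiplicative $\Phi$ is close to a tuple of monomials. On the group $(\mathbb F^*)^n$ this is the theorem of Blum, Luby and Rubinfeld [BLR93]. Zero coordinates lead instead to AND testing, proposed in [PRS02] and analyzed by Filmus, Lifshitz, Minzer and Mossel [FLMM20]. Their bounds are quasi-polynomial and require biases bounded away from $0$ and $1$. We need arbitrary biases, a linear loss, and control of all $r$ coordinates at once. We obtain these by writing a random point as a product of logarithmically many factors, and analyzing the coordinates of $\Phi$ that rarely vanish on a single factor.

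**Organization.** Section 2.1 develops the learning component. Section 3 states the structural result, Theorem 3, and Section 4 presents the tester. Appendix A proves Theorem 3. Appendices B and C prove completeness and soundness, and Appendix D proves Theorem 2.

## 2 Preliminaries and Background

**Notation.** Products and powers of vectors are taken coordinatewise, and $\mathbf 1$ is the all-ones vector. A *monomial* is a function $\chi(x)=\prod_i x_i^{d_i}$ with $0\le d_i\le q-1$, where $0^0=1$. It satisfies $\chi(xy)=\chi(x)\chi(y)$.

**Fact 1.** *Suppose $f$ is $s$-sparse. Then every matrix $(f(ab))_{a\in A,b\in B}$ has rank at most $s$. Also, for all $w,g\in\mathbb F^n$, the sequence $(f(wg^\ell))_{\ell\ge0}$ satisfies a monic linear recurrence of order at most $s$.*

*Proof.* If $f=\sum_j c_j\chi_j$, then $f(ab)=\sum_jc_j\chi_j(a)\chi_j(b)$. The recurrence has characteristic polynomial $\prod_j(T-\chi_j(g))$. ∎

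**Homomorphism testing.** We use the following standard form of the linearity test.

**Fact 2 ([BLR93]; see [Gol17, Chapter 2]).** *Let $h:G\to G'$ be a map between finite abelian groups. If $\Pr[h(tt')\ne h(t)h(t')]\le\delta<1/6$ for independent uniform $t,t'\in G$, then $h$ disagrees with some homomorphism on at most a $2\delta$ fraction of $G$.*

### 2.1 Tables and pivots

In this subsection $f$ is arbitrary. A *table of size $r$* is a pair of lists $A,B$, each of $r$ points of $\mathbb F^n$, such that $H=(f(ab))_{a\in A,b\in B}$ is invertible. We allow $r=0$. Define a row vector, a column vector and a matrix by
$$u(x)=(f(xb))_{b\in B},\qquad v(y)=H^{-1}(f(ay))_{a\in A},\qquad R(g)=H^{-1}(f(agb))_{a\in A,b\in B}.$$
The vectors $u(a)$ for $a\in A$ are the rows of $H$, so they form a basis. Column $b$ of $R(g)$ is $v(gb)$, and row $a$ of $HR(g)$ is $u(ag)$.

**Definition 1.** *A pair $(x,y)$ is a* pivot *if $f(xy)\ne u(x)v(y)$.*

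Appending $x$ to $A$ and $y$ to $B$ multiplies $\det H$ by $f(xy)-u(x)v(y)$. A pivot therefore gives a table of size $r+1$.

**Lemma 1.**

*(a) If $u(xg)$ and $u(x)R(g)$ differ in entry $b$, then $(x,gb)$ is a pivot.*

*(b) If $HR(g)R(h)$ and $HR(h)R(g)$ differ in entry $(a,b)$, then one of $(ag,hb)$ and $(ah,gb)$ is a pivot.*

*Proof.* In (a) the two entries are $f(xgb)$ and $u(x)v(gb)$. In (b) they are $u(ag)v(hb)$ and $u(ah)v(gb)$, and they cannot both equal $f(aghb)$. ∎

**Definition 2.** *A table is* split *if for all $a,a'\in A$:*

1. $u(\mathbf 1)R(a)=u(a)$;
2. $R(a)R(a')=R(a')R(a)$;
3. $R(a)^q=R(a)$.

The empty table is split. For a split table, define
$$\Psi(x)=\sum_{a\in A}\big(u(x)H^{-1}\big)_a\,R(a).$$
Once $H$ and the $R(a)$ are known, evaluating $\Psi$ takes $r$ queries. Condition 1 gives $u(\mathbf 1)\Psi(x)=u(x)$.

**Lemma 2.** *Suppose the table is split.*

*(a) There are a map $\Phi:\mathbb F^n\to\mathbb F^r$ with $\Phi(\mathbf 1)=\mathbf 1$ and constants $c_1,\dots,c_r$ such that, for all $x,y$,*
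$$u(x)v(\mathbf 1)=\sum_jc_j\Phi_j(x),\qquad \Phi(xy)=\Phi(x)\Phi(y)\iff\Psi(xy)=\Psi(x)\Psi(y).$$

*(b) Given $x,y$ with $\Psi(xy)\ne\Psi(x)\Psi(y)$, a pivot can be found with $O(r^2)$ queries.*

*Proof.* If a matrix $P$ commutes with every $R(a)$, then $u(a)P=u(\mathbf 1)R(a)P=u(\mathbf 1)PR(a)$. The $u(a)$ form a basis, so:

$$\text{a matrix } P \text{ commuting with every } R(a) \text{ is determined by } u(\mathbf 1)P.\tag{1}$$

In particular $\Psi(\mathbf 1)$ is the identity.

For (a), the $R(a)$ commute and are annihilated by $T^q-T$, which is a product of distinct linear factors over $\mathbb F$. Thus one change of basis diagonalizes all of them, and hence every $\Psi(x)$. Let $\Phi(x)$ be the diagonal of $\Psi(x)$ in that basis. The equivalence is immediate, and $u(x)v(\mathbf 1)=u(\mathbf 1)\Psi(x)v(\mathbf 1)$ is a fixed linear function of $\Phi(x)$.

For (b), compute $R(y)$ and check that

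- $u(y)=u(\mathbf 1)R(y)$,
- $R(y)$ commutes with every $R(a)$, and
- $u(xy)=u(x)R(y)$.

If a check fails, Lemma 1 gives a pivot. Suppose all three succeed. The first two and (1) give $R(y)=\Psi(y)$. The third then gives $u(\mathbf 1)\Psi(x)\Psi(y)=u(xy)=u(\mathbf 1)\Psi(xy)$. By (1), $\Psi(x)\Psi(y)=\Psi(xy)$, a contradiction. ∎

The change of basis appears only in the analysis. The algorithm works with $\Psi$.

## 3 On maps which are nearly multiplicative

We now specify the pairs on which multiplicativity is checked.

**Definition 3.** *A $k$-trial for $\mu_p$ is generated as follows. Put $\alpha_i=1-p_i^{1/(2k)}$. Independently draw uniform $t,t'\in(\mathbb F^*)^n$ and vectors $y^{(1)},\dots,y^{(2k)}\in\{0,1\}^n$. The coordinates of each $y^{(\ell)}$ are independent, and coordinate $i$ is zero with probability $\alpha_i$. For $\ell\in[k]$ set*
$$z^{(\ell)}=y^{(2\ell-1)}y^{(2\ell)},\qquad w^{(0)}=t,\qquad w^{(\ell)}=w^{(\ell-1)}z^{(\ell)}.$$
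*The* pairs *of the trial are $(t,t')$, $(t,t^{-1})$ and, for each $\ell\in[k]$,*
$$(y^{(2\ell-1)},y^{(2\ell)}),\qquad(z^{(\ell)},z^{(\ell)}),\qquad(w^{(\ell-1)},z^{(\ell)}).$$
*Its* endpoint *is $x=w^{(k)}$.*

The endpoint has distribution $\mu_p$. A map $\Phi$ *fails* the trial if $\Phi(gh)\ne\Phi(g)\Phi(h)$ for at least one of its $3k+2$ pairs $(g,h)$.

**Theorem 3.** *Let $\Phi:\mathbb F^n\to\mathbb F^r$ satisfy $\Phi(\mathbf 1)=\mathbf 1$ and fail a $k$-trial with probability $\delta\le10^{-5}$. Then there are functions $\chi_1,\dots,\chi_r$, each a monomial or identically zero, such that*
$$\Pr_{x\sim\mu_p}\big[\Phi(x)\ne(\chi_1(x),\dots,\chi_r(x))\big]\le6200\,\delta+3r\,e^{-k/5000}.$$

The coefficient of $\delta$ does not depend on $r$, $n$, $q$ or $p$. The second term accounts for coordinates of $\Phi$ that often vanish on a single factor $y^{(\ell)}$. Such coordinates nearly always vanish at the endpoint, and we approximate them by zero.

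## 4 The testing algorithm Test-By-Pivots

The tester is given in Figure 1. It maintains a split table and uses random trials to look for pivots.

---

Algorithm **Test-By-Pivots**$(f,s,\epsilon,p)$

1. Set $k=\lceil5000\ln(6s/\epsilon)\rceil$ and $N=\lceil3\cdot10^5(s+1)/\epsilon\rceil$. Start with the empty table.
2. Repeat for $N$ rounds:
   - Draw a fresh $k$-trial, with endpoint $x$.
   - If $(x,\mathbf 1)$ is a pivot, call **Extend** on it.
   - Otherwise, if $\Psi$ fails the trial, find a pivot by Lemma 2(b) and call **Extend** on it.
3. Accept.

---

**Fig. 1.** The algorithm **Test-By-Pivots**.

The subroutine **Extend**, in Figure 2, adds pivots until the table is split again. A rejection inside it ends the whole test.

---

Subroutine **Extend**$(x,y)$

1. Append $x$ to $A$ and $y$ to $B$. If the size exceeds $s$, reject. Otherwise query the values $f(a)$, $f(b)$, $f(ab)$ and $f(aa'b)$, for $a,a'\in A$ and $b\in B$, that are not yet known.
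2. If condition 1 or 2 of Definition 2 fails, obtain a pivot from Lemma 1 and go to Step 1 with it.
3. If $R(g)^q\ne R(g)$ for some $g\in A$, do the following.
   - Choose $a\in A$ with $u(a)R(g)^q\ne u(a)R(g)$, and query $u(ag^\ell)$ for $0\le\ell\le2s$.
   - If $u(ag^{\ell+1})\ne u(ag^\ell)R(g)$ for some $\ell<2s$, obtain a pivot from Lemma 1(a) and go to Step 1 with it. Otherwise reject.
4. Return.

---

**Fig. 2.** The subroutine **Extend**.

Step 3 queries only $O(s)$ powers of $g$, although the identity in question involves the $q$-th power. This keeps $q$ out of the query bound.

### 4.1 Time and query complexity of Test-By-Pivots

Every visit to Step 1 of **Extend** enlarges the table, so there are at most $s+1$ visits in the whole execution. Each pass through **Extend** makes $O(s^2)$ new queries, as does each use of Lemma 2(b). These contribute $O(s^3)$ queries.

Checking a trial requires $f(x)$ and $O(k)$ vectors $u(\cdot)$, for $O(ks)$ queries. All trials together contribute $O(Nks)=O\big(\frac{s^2}{\epsilon}\log\frac{2s}\epsilon\big)$ queries.

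Forming the query points takes $n\cdot\mathrm{poly}(s,1/\epsilon)$ field operations and random draws. The remaining work is linear algebra in dimension at most $s$, with $R(g)^q$ computed by repeated squaring. This proves part 1 of Theorem 1.

### 4.2 Sketch of completeness

Each rejection exhibits a violation of Fact 1. A rejection in Step 1 of **Extend** gives a matrix of rank $s+1$. A rejection in Step 3 gives a sequence $f(wg^\ell)$ that cannot satisfy a recurrence of order $s$. Appendix B has the details.

### 4.3 Sketch of soundness

Suppose a round is unlikely to find a pivot. Then $\Phi$ rarely fails a trial, and $f$ usually equals $\sum_jc_j\Phi_j$. By Theorem 3, $f$ is close to the sparse polynomial $\sum_jc_j\chi_j$. So if $f$ is far from sparse, each round finds a pivot with probability $\Omega(\epsilon)$, and the table soon becomes too large. Appendix C has the details.

## 5 Conclusion and future directions

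For large fields and small $\epsilon$, Theorems 1 and 2 place the query complexity between $\sqrt s/\epsilon$ and $s^2/\epsilon$, up to logarithmic factors. The correct power of $s$ remains to be found. The additive $s^3$ comes from computing the matrices $R(a)$ in full, and it may be avoidable. We also do not know whether the guarantees of Theorem 1 can be achieved non-adaptively with $\mathrm{poly}(s,1/\epsilon)$ queries.

## A Proof of Theorem 3

The zero set of a product of vectors is the union of their zero sets. We therefore first study maps that nearly preserve unions. Section A.1 defines a decoding of such a map, and Section A.2 bounds its error. Section A.3 combines the result with Fact 2.

In Sections A.1 and A.2, $Y_1,Y_2,Y_3$ are independent random subsets of $[n]$. Each contains every $i$ independently with probability $\alpha_i\in(0,1)$. Put $X=Y_1\cup Y_2$ and $c=10^{-4}$, and write $Z+i$ for $Z\cup\{i\}$.

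Let $L$ be a finite set and let $\varphi:2^{[n]}\to2^L$. A pair $(Z,Z')$ *passes* if $\varphi(Z\cup Z')=\varphi(Z)\cup\varphi(Z')$, and *fails* otherwise.

**Proposition 1.** *Suppose that $\Pr[j\in\varphi(Y_1)]\le c$ for all $j\in L$, and that $(Y_1,Y_2)$ fails with probability $\eta\le10^{-5}$. Then there are sets $S_j\subseteq[n]$ such that the map $\varphi^*(Z)=\{j\in L:Z\cap S_j\ne\emptyset\}$ satisfies*
$$\Pr[\varphi(X)\ne\varphi^*(X)]\le1015\,\eta.$$

### A.1 The effect of a single coordinate

Assume the hypotheses of Proposition 1. We define $S_j$ by majority vote, and set aside a set $D$ of unreliable coordinates:
$$S_j=\{i:\Pr[j\in\varphi(Y_1+i)]\ge\tfrac12\},\qquad D=\{i:\Pr[(Y_1+i,Y_2)\text{ fails}]\ge\tfrac1{20}\}.$$

**Lemma 3.** *$\Pr[Y_1\cap S_j\ne\emptyset]\le5c$ for each $j$, and $\Pr[Y_1\cap D\ne\emptyset]\le500\eta$.*

*Proof.* The variables $(1_{i\in Y_1}-\alpha_i)/\sqrt{\alpha_i(1-\alpha_i)}$ are orthonormal. For any event $G$, Bessel's inequality gives
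$$\sum_i\frac{\alpha_i}{1-\alpha_i}\big(\Pr[G\mid i\in Y_1]-\Pr[G]\big)^2\le\Pr[G].$$
Conditioned on containing $i$, the set $Y_1$ has the distribution of $Y_1+i$. Taking $G=\{j\in\varphi(Y_1)\}$ gives $\sum_{i\in S_j}\alpha_i\le c/(\frac12-c)^2\le5c$. Taking $G=\{(Y_1,Y_2)\text{ fails}\}$ gives $\sum_{i\in D}\alpha_i\le\eta/(\frac1{20}-\eta)^2\le500\eta$. Union bounds finish the proof. ∎

The next lemma shows that a reliable coordinate usually has the predicted effect on all indices $j$ simultaneously.

**Lemma 4.** *If $i\notin D$, then $\varphi(X+i)=\varphi(X)\cup\varphi^*(\{i\})$ except with probability at most $0.3+\eta$.*

*Proof.* Call $Z$ *exceptional* if $\varphi(Z+i)\ne\varphi(Z)\cup\varphi^*(\{i\})$. Fix an exceptional $Z$ and an index $j$ on which the two sides differ. With probability at least $\frac12-c$ over $Y_2$, both of the following hold:

- $j\notin\varphi(Y_2)$;
- $j\in\varphi(Y_2+i)$ if and only if $i\in S_j$.

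In that event $\varphi(Z+i)\cup\varphi(Y_2)$ and $\varphi(Z)\cup\varphi(Y_2+i)$ differ on $j$. The pairs $(Z+i,Y_2)$ and $(Z,Y_2+i)$ have the same union, so one of them fails.

Since $i\notin D$, each of $(Y_1+i,Y_2)$ and $(Y_1,Y_2+i)$ fails with probability below $1/20$. Hence $Y_1$ is exceptional with probability at most $0.1/(\frac12-c)\le1/4$.

If $Y_1$ is not exceptional and both $(Y_1+i,Y_2)$ and $(Y_1,Y_2)$ pass, then
$$\varphi(X+i)=\varphi(Y_1+i)\cup\varphi(Y_2)=\varphi(X)\cup\varphi^*(\{i\}).$$
The excluded events have total probability at most $\frac14+\frac1{20}+\eta$. ∎

### A.2 Bounding the error of the decoding

For $j\in L$, let $E_j$ be the family of sets $Z$ such that $Z\cap D=\emptyset$ and $j$ lies in exactly one of $\varphi(Z)$ and $\varphi^*(Z)$.

The key lemma says that a union of these families, if moderately small, has probability only $O(\eta)$. Errors tend to survive when half of $X$ is resampled. This forces a large linear part in their Fourier expansion. A fourth-moment argument in the spirit of [FKN02] shows that a large linear part is incompatible with Lemma 4.

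**Lemma 5.** *Let $J\subseteq L$, $E=\bigcup_{j\in J}E_j$ and $\theta=\Pr[X\in E]$. If $\theta\le1/500$, then $\theta\le15\eta$.*

*Proof.* Let $X'=Y_1\cup Y_3$ and $\sigma=\Pr[X\in E,\ X'\in E]$. We bound $\sigma$ from both sides.

*Lower bound.* Fix $Y_1,Y_2$ with $X\in E$, and choose $j\in J$ with $X\in E_j$. By Lemma 3, except with probability $6c+500\eta\le0.006$, the set $Y_3$ avoids $S_j\cup D$ and has $j\notin\varphi(Y_3)$.

Suppose this holds and all three pairs among $Y_1,Y_2,Y_3$ pass. The map $\varphi^*$ preserves unions exactly, so $\varphi$ and $\varphi^*$ must differ on $j$ at $Y_1$ or at $Y_2$. Taking the union with $Y_3$ keeps this difference. Thus $Y_1\cup Y_3\in E_j$ or $Y_2\cup Y_3\in E_j$. By the symmetry between $Y_1$ and $Y_2$,
$$2\sigma\ge0.994\,\theta-3\eta.\tag{2}$$

*The linear part.* Put $a_i=1-\alpha_i$, so that $\Pr[i\notin X]=a_i^2$. Let $I=\{i:a_i>1/3\}$ and
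$$\beta_i=\Pr[X\in E\mid i\in X]-\Pr[X\in E\mid i\notin X].$$
We claim that $|\beta_i|\le1/3$ for $i\in I$. The second conditional probability is at most $9\theta\le1/3$. The first equals $\Pr[X+i\in E]$, which is zero if $i\in D$. If $i\notin D$ and the identity of Lemma 4 holds, then $X+i\in E_j$ implies $X\in E_j$. So the first probability is at most $\theta+0.3+\eta\le1/3$, proving the claim.

Let $h$ be the indicator of $X\in E$. In its orthogonal expansion under the distribution of $X$, the degree-one terms indexed by $I$ sum to
$$\Lambda=\sum_{i\in I}\beta_i\big(1_{i\in X}-\Pr[i\in X]\big).$$
Put $W=\mathbb E[\Lambda^2]=\mathbb E[h\Lambda]\le\theta$. The summands of $\Lambda$ are independent, centered and bounded by $1/3$ in absolute value. Hence $\mathbb E[\Lambda^4]\le3W^2+W/9$. Hölder's inequality gives
$$W^4\le\theta^3\,\mathbb E[\Lambda^4]\le\theta^3W(3\theta+\tfrac19)\le\theta^3W/8.$$
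Therefore $W\le\theta/2$.

*Upper bound.* The pairs $(1_{i\in X},1_{i\in X'})$ are independent across $i$. The two members of pair $i$ have the same distribution and have correlation
$$\rho_i=\frac{a_i^3-a_i^4}{a_i^2(1-a_i^2)}=\frac{a_i}{1+a_i}.$$
Consequently $\sigma=\sum_{S\subseteq[n]}\hat h(S)^2\prod_{i\in S}\rho_i$, where $\sum_S\hat h(S)^2=\theta$. Every $\rho_i$ is at most $1/2$, and $\rho_i\le1/4$ for $i\notin I$. Thus every nonempty $S$ other than a singleton from $I$ has multiplier at most $1/4$, and
$$\sigma\le\theta^2+\frac W2+\frac{\theta-W}4\le\theta^2+\frac{3\theta}8.\tag{3}$$

Combining (2) and (3) gives $\theta(0.244-2\theta)\le3\eta$. Since $\theta\le1/500$, we get $\theta\le15\eta$. ∎

*Proof of Proposition 1.* For each $j$, Lemma 3 gives
$$\Pr[X\in E_j]\le\Pr[j\in\varphi(X)]+\Pr[X\cap S_j\ne\emptyset]\le(2c+\eta)+10c\le13c.$$
Start with $J=\emptyset$ and add the indices of $L$ one at a time. If the union has probability at most $15\eta$ before an addition, it has probability at most $15\eta+13c\le1/500$ afterwards. Lemma 5 then restores the bound $15\eta$. By induction, $\Pr[X\in\bigcup_{j\in L}E_j]\le15\eta$.

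Any other $X$ with $\varphi(X)\ne\varphi^*(X)$ meets $D$. By Lemma 3 this has probability at most $1000\eta$. ∎

### A.3 Proof of Theorem 3

*Zero coordinates.* Call $j\in[r]$ *light* if $\Pr[\Phi_j(y^{(1)})=0]\le c$, and *heavy* otherwise. Let $L$ be the set of light indices. For $Z\subseteq[n]$, let $\varphi(Z)$ be the set of $j\in L$ such that $\Phi_j$ vanishes at the $0/1$ vector with zero set $Z$.

If $\Phi(yy')=\Phi(y)\Phi(y')$ for $0/1$ vectors $y,y'$, then their zero sets form a passing pair. A trial contains $k$ independent pairs $(y^{(2\ell-1)},y^{(2\ell)})$. So the failure probability $\eta$ in Proposition 1 satisfies $(1-\eta)^k\ge1-\delta$. This gives $\eta\le\delta$ and $k\eta\le-\ln(1-\delta)\le2\delta$. Let $S_j$, for $j\in L$, be the sets given by the proposition.

*Nonzero coordinates.* If $\Phi$ is multiplicative on $(t,t^{-1})$, then $\Phi(t)\Phi(t^{-1})=\mathbf 1$. Thus $\Phi(t)\in(\mathbb F^*)^r$ except with probability $\delta$. Replace the other values on $(\mathbb F^*)^n$ by $\mathbf 1$. The resulting map between groups fails the test of Fact 2 with probability at most $4\delta$. Hence some homomorphism $\psi:(\mathbb F^*)^n\to(\mathbb F^*)^r$ satisfies $\Pr[\Phi(t)\ne\psi(t)]\le9\delta$.

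Since $\mathbb F^*$ is cyclic, $\psi_j(t)=\prod_it_i^{d_{ij}}$ for some $0\le d_{ij}\le q-2$. Let $T_j=\{i:d_{ij}\ne0\}$.

*Combining the two.* Draw a trial and consider the following events.

1. $\Phi$ does not fail the trial.
2. $\Phi(t)=\psi(t)$.
3. For every $\ell$, the maps $\varphi$ and $\varphi^*$ agree at the zero set of $z^{(\ell)}$.
4. Every heavy $j$ has $\Phi_j(y^{(\ell)})=0$ for some $\ell\le2k$.

They all hold except with probability at most
$$\delta+9\delta+1015k\eta+r(1-c)^{2k}\ \le\ \kappa:=2040\,\delta+re^{-k/5000}.$$
When they hold, $\Phi(x)=\psi(t)\prod_\ell\Phi(z^{(\ell)})$. Each $\Phi(z^{(\ell)})$ equals its own square, because $z^{(\ell)}z^{(\ell)}=z^{(\ell)}$, and so is a $0/1$ vector. Let $Z$ be the zero set of $x$, which is the union of the zero sets of the $z^{(\ell)}$. Then, for every $j$,
$$\Phi_j(x)=\begin{cases}\psi_j(t)&\text{if $j$ is light and }Z\cap S_j=\emptyset,\\0&\text{otherwise.}\end{cases}\tag{4}$$

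*Removing the dependence on $t$.* Call $x$ *ambiguous* if some light $j$ has $Z\cap S_j=\emptyset$ and $Z\cap T_j\ne\emptyset$. Fix an ambiguous $x$ and such a $j$. Conditioned on the endpoint being $x$, the coordinates $t_i$ for $i\in Z$ are independent and uniform in $\mathbb F^*$. So $\psi_j(t)$ is uniform on a coset of a nontrivial subgroup, while $\Phi_j(x)$ is fixed. Thus (4) fails with conditional probability at least $1/2$. It follows that $x$ is ambiguous with probability at most $2\kappa$.

Set $\chi_j=0$ for heavy $j$. For light $j$, set
$$\chi_j(x)=\prod_{i\in T_j}x_i^{d_{ij}}\prod_{i\in S_j\setminus T_j}x_i^{q-1}.$$
If $x$ is not ambiguous, then $\chi_j(x)$ equals the right side of (4) for every $j$. The total error is therefore at most $3\kappa$, which proves the theorem. ∎

## B Completeness of the test

**Theorem 4.** *If $f$ is $s$-sparse, then **Test-By-Pivots** always accepts.*

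*Proof.* By Fact 1 there is no table of size $s+1$, so Step 1 of **Extend** never rejects.

Suppose Step 3 rejects, with the points $a$ and $g$. Put
$$\Delta_\ell=u(ag^\ell)-u(a)R(g)^\ell.$$
No pivot was found, so induction gives $\Delta_\ell=0$ for $0\le\ell\le2s$.

Each entry of $u(ag^\ell)$ satisfies a monic recurrence of order at most $s$, by Fact 1. Each entry of $u(a)R(g)^\ell$ satisfies one of order $r\le s$, by the Cayley–Hamilton theorem. Multiplying the characteristic polynomials shows that each entry of $\Delta_\ell$ satisfies a monic recurrence of order at most $2s$. Hence $\Delta_\ell=0$ for all $\ell$.

Since $g^q=g$, we obtain
$$u(a)R(g)^q=u(ag^q)=u(ag)=u(a)R(g),$$
contrary to the choice of $a$. ∎

## C Soundness of the test

**Theorem 5.** *If $f$ is $\epsilon$-far under $\mu_p$ from every $s$-sparse polynomial, then **Test-By-Pivots** accepts with probability at most $1/3$.*

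*Proof.* Put $\gamma=10^{-5}\epsilon$. We first show that every round that is executed calls **Extend** with probability at least $\gamma$, conditioned on any history.

At the start of the round the table is split and has size $r\le s$. Take $\Phi$ and $c_1,\dots,c_r$ from Lemma 2(a). These are fixed by the history, and the new trial is independent of it.

Suppose the probability of a call is below $\gamma$. Then $\Phi$ fails the trial with probability below $\gamma$. Also $(x,\mathbf 1)$ is a pivot with probability below $\gamma$, which means that
$$\Pr_{x\sim\mu_p}\Big[f(x)\ne\sum_jc_j\Phi_j(x)\Big]<\gamma.$$
Let $\chi_1,\dots,\chi_r$ be given by Theorem 3. The polynomial $\sum_jc_j\chi_j$ is $s$-sparse, and it disagrees with $f$ with probability at most
$$6201\gamma+3se^{-k/5000}\le0.07\epsilon+\epsilon/2<\epsilon.$$
This contradicts the assumption on $f$.

Now let $M$ be the number of rounds executed. At most $s+1$ rounds call **Extend**, since every call enlarges the table. By the bound just proved, the expected number of such rounds is at least $\gamma\,\mathbb E[M]$. Hence $\mathbb E[M]\le(s+1)/\gamma\le N/3$. Acceptance requires $M=N$, so Markov's inequality finishes the proof. ∎

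Section 4.1 and Theorems 4 and 5 together prove Theorem 1.

## D Proof of Theorem 2

We use the communication method of Blais, Brody and Matulef [BBM12]. Alice holds $P\subseteq U$ and Bob holds $Q\subseteq U$. Deciding whether $P\cap Q=\emptyset$ with error at most $1/3$ requires $\Omega(|U|)$ bits, even with shared randomness [KS92].

### D.1 A construction on Boolean inputs

Let $m$ be the largest integer with $2m(m-1)\le s$. Put $d=s-2m(m-1)$ and $K=\lfloor1/(2000\epsilon)\rfloor\ge5$. Let $U$ be the disjoint union of sets $U_1,\dots,U_m$ of size $K$, so that $|U|=\Theta(\sqrt s/\epsilon)$. We use the following independent Boolean variables:

- *tags* $y_j,w_j$ for $j\le m+d$, and variables $v_j$ for $j\le m$, each equal to $1$ with a probability in $[\frac14,\frac12]$;
- variables $\xi_i$ for $i\in U$, each equal to $0$ with a probability in $[\frac1{4K},\frac1K]$.

Write $\xi_S=\prod_{i\in S}\xi_i$. Note that $\Pr[\xi_{U_j}=1]\ge(1-1/K)^K\ge1/4$. Define the $\mathbb F$-valued function
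$$f=\Big(\sum_{j\le m}y_j(1-v_j\xi_{P\cap U_j})\Big)\Big(\sum_{l\le m}w_lv_l\xi_{U_l\setminus Q}\Big)+\sum_{m<j\le m+d}y_jw_j.$$
Each of the two factors is the image in $\mathbb F$ of an integer between $0$ and $m$ that one player can compute. So the players can answer a query with $O(\log2s)$ bits of communication.

Let $h_{jl}$ be the coefficient of $y_jw_l$ in the multilinear form of $f$. For $j,l\le m$,
$$h_{jl}=v_l\xi_{U_l\setminus Q}(1-v_j\xi_{P\cap U_j})\quad(j\ne l),\qquad h_{jj}=v_j\xi_{U_j\setminus Q}(1-\xi_{P\cap Q\cap U_j}).$$
If $P\cap Q=\emptyset$, these diagonal coefficients vanish and $f$ is $s$-sparse.

**Lemma 6.** *If $P\cap Q\ne\emptyset$, then every multilinear polynomial $g$ over $\mathbb F$ with $\Pr[g\ne f]\le\epsilon$ has more than $s$ monomials.*

*Proof.* For a pair $(j,l)$, assign random values to all tags except $y_j$ and $w_l$. Let $N_{jl}$ count the monomials of $g$ that contain $y_jw_l$ and whose other tags are all set to $1$. A monomial with $a$ tags of type $y$ and $b$ tags of type $w$ contributes at most $ab\,2^{-(a+b-2)}\le1$ to $\sum_{j,l}\mathbb E[N_{jl}]$. It therefore suffices to show that this sum exceeds $s$.

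After the assignment, the coefficient of $y_jw_l$ in $g$ is a polynomial $g_{jl}$ in the non-tag variables, with at most $N_{jl}$ monomials. It is an alternating sum over the four settings of $(y_j,w_l)$, and each setting has probability at least $1/16$. Thus, over the assignment and the non-tag variables,
$$\Pr[g_{jl}\ne h_{jl}]\le16\epsilon.$$
We apply this to three kinds of pair.

- Let $j\ne l$ with $j,l\le m$. With probability at least $1/64$ we have $v_l=\xi_{U_j}=\xi_{U_l}=1$, and then $h_{jl}=1-v_j$. A scalar multiple of a monomial cannot equal $1$ at $v_j=0$ and $0$ at $v_j=1$. So it differs from $h_{jl}$ with probability at least $1/256$. Hence $\Pr[N_{jl}\le1]\le4096\epsilon$.
- Let $j=l>m$. Then $h_{jj}=1$, so $\Pr[N_{jj}=0]\le16\epsilon$.
- Let $j=l\le m$ be such that $U_j$ meets $P\cap Q$. Then $h_{jj}\ne0$ with probability at least $\frac14\cdot\frac14\cdot\frac1{4K}$. Hence $\Pr[N_{jj}=0]\le1024K\epsilon\le0.512$.

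Adding these contributions and using $\epsilon\le1/(10^4s)$ gives
$$\sum_{j,l}\mathbb E[N_{jl}]\ge s(1-4096\epsilon)+0.488>s.\qquad∎$$

For $\mathbb F=GF(2)$, simulating a tester now decides disjointness. This proves the first part of Theorem 2.

### D.2 The uniform distribution over a large field

Let $q\ge1/\epsilon$. Replace each Boolean variable by $\prod_{i\in C}x_i^{q-1}$, where $C$ is its own block of field variables. For uniform $x$ this equals $1$ with probability $(1-1/q)^{|C|}$. As $|C|$ grows, this probability falls in steps of at most $1/q\le1/(2000K)$. So the block sizes can be chosen to meet the requirements of Section D.1. The resulting function $\tilde f$ is $s$-sparse when $P\cap Q=\emptyset$, and a query still costs $O(\log 2s)$ bits.

Suppose an $s$-sparse $\tilde g$ is within distance $\epsilon$ of $\tilde f$. Independently for each block $C$, draw a uniform $t\in(\mathbb F^*)^C$ and an independent set $Z\subseteq C$. Here $Z$ is distributed as the zero set of a uniform vector, conditioned on being nonempty. Let $\zeta$ be the Boolean variable of that block. Substitute $x_i=t_i\zeta$ for $i\in Z$, and $x_i=t_i$ for $i\in C\setminus Z$.

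This substitution turns $\tilde f$ into $f$. It turns $\tilde g$ into an $s$-sparse multilinear polynomial on Boolean inputs. When the Boolean variables are drawn from their distribution, $x$ is uniform. Thus some fixed substitution gives an $s$-sparse polynomial within distance $\epsilon$ of $f$, and Lemma 6 forces $P\cap Q=\emptyset$.

So $\tilde f$ is $\epsilon$-far from every $s$-sparse polynomial whenever $P$ and $Q$ intersect. The same simulation proves the second part of Theorem 2. ∎
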